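# The cost of local refinement in a Voronoi trust region on a Cartesian grid

Claude

*Autonomous unpublished manuscript*

**Abstract—** The hybrid optimization scheme of Alimo, Beyhaghi and Bewley refines its best point by minimizing a quadratic model over the Voronoi cell of that point and rounding the result to a grid. This paper asks whether the number of evaluations so spent is polynomial in the dimension $n$. In the worst case it is not, for two independent reasons. First, with the steepest-descent, Newton or BFGS model, the scheme can evaluate all $2^n$ vertices of one grid cell after another, on a function whose Hessian is everywhere close to the identity. Second, given the exact model of an ill-conditioned convex quadratic, it can make $2^{n/2}-1$ consecutive evaluations without any improvement. Conversely, such a stall has length $O(\kappa n^4\log(n\kappa))$ whenever the bounds do not obstruct the gradient step, where $\kappa$ compares the curvature bounds of the function and the model. On quadratics, the longest such stall is polynomial in $n$ if and only if the condition number is. Finally, a sufficient-decrease rule makes the cost of each grid level after the first polynomial in $n$ and $\kappa$, for strongly convex functions with an interior initial sublevel set.

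## I. Introduction

Let $f$ be smooth and costly to evaluate, and consider the problem

$$\text{minimize } f(x)\quad\text{over}\quad B=[0,1]^n, \tag{1}$$

for which a target value $f_0$ is given. The Delaunay-based methods known as Δ-DOGS [2], [3] treat (1) without derivatives, at a cost that grows quickly with $n$. To reduce this cost, Alimo, Beyhaghi and Bewley [1] added derivative-based local steps. Their trust region is the Voronoi cell of the best datapoint, and every step is rounded to a grid that is gradually refined. They prove convergence and report favorable experiments for $n\le8$. To our knowledge, no evaluation bound has been given for these local steps.

The scheme has features of two families of methods whose costs are very different.

*Direct-search methods* enforce convergence either with a grid [4] or with a sufficient-decrease test. With such a test, their cost on strongly convex functions is polynomial in the dimension and the condition number [5], [6].

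*Cutting-plane and active-set methods* keep a list of linear inequalities, as a Voronoi cell does. Exponential examples are known for the simplex method [7], for Kelley's method [8], for the active-set method on a cube [9], and for Wolfe's minimum-norm-point method [10], [11]. In the present scheme, however, the inequalities are dictated by rounding, and a new one is produced only by an evaluation of $f$.

This paper determines which behavior prevails. Theorem 1 gives an exponential lower bound for the scheme as implemented in [1], on functions that gradient descent minimizes almost at once. Theorem 2 gives a second one, for quadratics whose exact model is known from the start. Theorems 3 and 4 show that these are the only obstructions for strongly convex problems away from the boundary: the cost is polynomial once the conditioning is moderate and tiny improvements are ignored.

Several ideas are borrowed. Prescribing the iterates and then interpolating a function is standard in worst-case analysis [12]. Making a run repeat itself by adding coordinates goes back to [7], and is used in [10]. Within one grid cell, our cutting-plane process is dual to a fully corrective Frank–Wolfe method, and Lemma 3 is a counterpart of the linear rate of Lacoste-Julien and Jaggi [13]. To pass from that rate to exact termination, we extend to higher dimensions Radzik's use of a counting lemma of Goemans [14].

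Section II recalls the scheme, and Section III introduces the sufficient-decrease rule. Section IV proves the four theorems, Section V compares the resulting bounds, and Section VI concludes.

## II. A brief review of Voronoi-based local refinement

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones.

*Definition 1:* The grid of level $\ell$ is $B_\ell=B\cap h\mathbb Z^n$, with spacing $h=2^{-\ell}$. The *quantization* of $x\in B$ is a nearest point of $B_\ell$, with ties settled by any fixed rule.

*Definition 2:* For a set $S$ of datapoints and $z\in S$, the *trust region* is

$$V(z)=\{x\in B:\ |x-z|\le|x-w|\ \text{ for all } w\in S\}.$$

At the best datapoint $z$, called the *incumbent*, the model is

$$q(x)=f(z)+g^T(x-z)+\tfrac12(x-z)^TH(x-z),\qquad g=\nabla f(z).$$

---

**Algorithm 1** (Algorithm 2 of [1]).

0. Choose an interior point $z_0\in B_{\ell_0}$ and set $\ell=\ell_0$. Evaluate $f$ on $S=\{z_0,z_0+he_1,\dots,z_0+he_n\}$.
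1. Determine the incumbent $z$, and let $x$ minimize $q$ over $V(z)$.
2. If
$$q(x)<f(z)-\eta\,(f(z)-f_0), \tag{2}$$
let $y$ be the quantization of $x$ (*local refinement*). Otherwise, obtain $y\in B_\ell$ from Δ-DOGS (*global exploration*).
3. If $y\notin S$, evaluate $f(y)$ and add $y$ to $S$. Otherwise, increase $\ell$ by one. Return to step 1.

---

The experiments in [1] use $\eta\le0.8$. We consider three rules for $H$: steepest descent ($H=I$), Newton ($H=\nabla^2f(z)$), and BFGS. The BFGS rule starts from $I$. When the incumbent moves by $d$ and the gradient changes by $\gamma$, with $\gamma^Td>0$, it sets

$$H_+=P+\frac{\gamma\gamma^T}{\gamma^Td},\qquad P=H-\frac{Hdd^TH}{d^THd}. \tag{3}$$

*Definition 3:* A *stall* is a sequence of consecutive local refinement iterations with a common model, each of which evaluates a new point and leaves the incumbent unchanged.

The grid level is constant during a stall.

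## III. Guarding local refinement with a sufficient-decrease rule

Algorithm 1 moves to any better point, however small the gain. We also study the following variant, which adapts the test used in direct search [5].

*Definition 4:* Fix $\sigma\ge0$, and start from $z=z_0$. The *$\sigma$-rule* determines the incumbent in step 1 as follows: while some $w\in S$ has $f(w)<f(z)-\frac\sigma2|w-z|^2$, replace $z$ by $w$.

The rule needs no evaluations of $f$, and $\sigma=0$ gives the original scheme. It guarantees that

$$f(w)\ge f(z)-\tfrac\sigma2|w-z|^2\qquad\text{for all } w\in S. \tag{4}$$

## IV. Analysis

We establish three properties.

1. If $\sigma=0$, exponentially many successful steps can occur on a nearly isotropic function.
2. For every $\sigma$, an exponentially long stall can occur on an ill-conditioned quadratic.
3. If $\sigma>0$ and the conditioning is moderate, neither can occur away from the boundary.

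No rounding ties arise in the two lower bounds.

### A. Establishing exponential cost on nearly isotropic functions

*Theorem 1:* For each $\delta\in(0,\frac12]$ there is an integer $r=O(\log(1/\delta))$ with the following property. Fix $n$, $z_0$, $\eta\in(0,1)$, $J\ge1$, and one of the three model rules. Then there is an $f\in C^\infty(\mathbb R^n)$, with $\|\nabla^2f-I\|\le\delta$ everywhere and $\min_Bf=0$, on which Algorithm 1 with $\sigma=0$ and $f_0=0$ evaluates all $2^n$ vertices of each of $J$ grid cells, of levels $\ell_0,\ell_0+r,\dots,\ell_0+(J-1)r$. Until then it never explores, and its models satisfy $\|H-I\|\le\delta$. When it has finished, $f(z)\ge4^{-rJ}f(z_0)$.

On the same function, gradient descent with unit steps contracts the distance to the minimizer by a factor $\delta$ at every step.

*Proof:* Let $r\ge5$, and put $t=3\cdot2^{-r}$, $h_j=2^{-\ell_0-jr}$ and $\rho_j=\sqrt n\,h_j/2$.

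*The cells.* Let $\Omega_0=z_0+[-h_0,0]^n$, with entry vertex $z_0$. Suppose that a cell $\Omega_j$ with center $c_j$ and an entry vertex is given. Order its vertices along a Hamiltonian path of edges that starts at the entry vertex, and call the last one $\bar v_j$. Put

$$d_j=c_j-\bar v_j,\qquad c_{j+1}=c_j+td_j .$$

Every coordinate of $td_j$ equals $\pm\frac32h_{j+1}$. Hence $c_{j+1}$ is the center of a grid cell $\Omega_{j+1}$ of side $h_{j+1}$. Its entry vertex is taken to be $c_j+\frac43td_j$.

*An unperturbed function.* Fix a smooth $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$, and define

$$F(x)=\tfrac12|x-c_0|^2+\sum_{j=0}^{J-2}\chi\Big(\frac{|x-c_j|}{\rho_j}\Big)\,\frac{|x-c_{j+1}|^2-|x-c_j|^2}{2}.$$

We have $|c_{j+1}-c_j|=3\rho_{j+1}$ and $7\rho_{j+1}\le\rho_j/4$. Thus the $j$th cutoff equals $1$ on the ball of radius $4\rho_{j+1}$ about $c_{j+1}$. It follows that $F=\frac12|x-c_j|^2$ near the vertices of $\Omega_j$, and also near $c_{j-1}$ if $j\ge1$. Near $c_{J-1}$, we have $F=\frac12|x-c_{J-1}|^2$.

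The $j$th cutoff multiplies an affine function of slope $t\rho_j$, whose size is at most $t\rho_j^2$ on the support. The Hessians of the summands therefore have norm $O(t)$, uniformly in $n$, and they are supported in disjoint annuli. Choose $r$ so that $\|\nabla^2F-I\|\le\delta/2$ and $t\le\delta/2$.

*Targets.* Let $\varepsilon>0$ be small, and let $v$ be a vertex of $\Omega_j$. Use coordinates in which $\Omega_j=[0,1]^n$ and $v=0$. If the next vertex on the path is $e_i$, set $x_v=c_j+\varepsilon(3e_i-2\cdot\mathbf 1)$. If $v$ is last, set $x_v=c_j-\varepsilon\mathbf 1$.

At spacing $h_j$, the point $x_v$ rounds to the next vertex, or to $v$ if $v$ is last. Moreover, $x_v$ is strictly closer to $v$ than to any other point of this grid, except the next vertex. For another vertex $w$, this is the inequality $w^T(x_v-c_j)<0$. For the remaining grid points it follows by continuity from $c_j$.

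*The perturbation.* For each vertex $v$ of the $J$ cells, fix a smooth bump $\psi_v$ equal to $1$ near $v$. Choose the supports disjoint, and avoiding the centers and the points $z_0+h_0e_i$. Put

$$f(x)=F(x)+\sum_v\psi_v(x)\big(\alpha_v+\beta_v^T(x-v)\big),$$

where $\alpha_v$ is $-\varepsilon$ times the position of $v$ on its path. We choose the $\beta_v$ in order, so that the unconstrained minimizer of $q$ is $x_v$ when $v$ becomes the incumbent. We show inductively that $\beta_v\to0$, and that $H\to I$ at $v$, as $\varepsilon\to0$.

The Hessian of $f$ is $I$ at all vertices and centers. So for steepest descent and Newton, and for BFGS at $z_0$, it suffices to take $\beta_v=c_j-x_v$.

For BFGS, suppose that the incumbent moves from $z$, with gradient $g$, to $v=z+d$. With $P$ as in (3), put

$$s=x_v-v,\qquad u=-(Ps+g),\qquad \gamma=\frac{u^Td}{u^T(d+s)}\,u. \tag{5}$$

Substitution in (3) gives $H_+s=-(g+\gamma)$. We therefore choose $\beta_v$ so that $\nabla f(v)=g+\gamma$.

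In the run described below, $P\to I-dd^T/|d|^2$ and $g\to z-c_j$ at each such move. Hence $u\to\theta d$, where $\theta=d^T(c_j-z)/|d|^2$. This number is $\frac12$ for a move along an edge, and $\frac34$ for the move from $c_{j-1}$ to the entry vertex. Formula (5) then gives $\gamma\to d$. Thus $\gamma^Td>0$ for small $\varepsilon$, $\beta_v\to0$, and $H_+\to I$.

*The run.* The best initial point is $z_0$. At each vertex $v$, the target $x_v$ belongs to $V(v)$. So the algorithm evaluates the next vertex, which is better by $\varepsilon$.

At $\bar v_j$, the target rounds to $\bar v_j$, and the grid is refined. The same target then rounds to $c_j$, which becomes the incumbent. For $j\le J-2$, the gradient there is $-td_j$. The BFGS pair tends to $(d_j,(1-t)d_j)$, so the BFGS matrix tends to $I-t\,d_jd_j^T/|d_j|^2$.

Under all three rules, the model minimizer at $c_j$ thus tends to $c_j+\lambda td_j$, with $\lambda\in\{1,1/(1-t)\}$. This point is interior to $V(c_j)$, because all other data are at distance at least $\rho_j$ from $c_j$. Each coordinate of $\lambda td_j$ has modulus strictly between $h_{j+1}$ and $2h_{j+1}$. The grid is therefore refined until its spacing is $2h_{j+1}$, and then the entry vertex of $\Omega_{j+1}$ is evaluated.

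This vertex is better than $c_j$. The move to it is parallel to $d_j$, so $P$ has the limit asserted above. Its target rounds to the vertex itself at spacing $2h_{j+1}$, so the grid is refined once more, and the tour of $\Omega_{j+1}$ begins.

Only finitely many iterations are involved. In each of them, the limiting values satisfy $q(x)\le0<f(z)$, so (2) holds for small $\varepsilon$. Also $f\to F$ in $C^2$. Hence $\|\nabla^2f-I\|\le\delta$, and the critical point $c_{J-1}$ is the minimizer, with value $0$. Finally, $f(\bar v_{J-1})/f(z_0)\to4^{-r(J-1)}$. ∎

### B. Establishing exponential stalls with an exact model

We first study an auxiliary *cut process* in $\mathbb R^d$, specified by a point $w^0$ and a Euclidean norm $\|\cdot\|_*$. Start with $W=\mathbb R^d$. At each step, let $w$ be the projection of $w^0$ onto $W$, form the *pattern* $\mathcal I=\{j:w_j>0\}$, and add to $W$ the *cut*

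$$\sum_{j\in\mathcal I}w_j\le0 .$$

We make this process count in base $b+1$ with $m$ digits. Put

$$d=2bm+1,\qquad A=400d,\qquad R=10^4d^4.$$

Write $v\in\mathbb R^d$ with entries $a_{ps}$, $c_{ps}$ and $e$, where $1\le p\le m$ is the *tier* and $1\le s\le b$. Define $w$, with corresponding entries $\hat a_{ps},\hat c_{ps},\hat e$, by

$$\hat c_{ps}=\omega_{ps}-c_{ps},\qquad \hat a_{ps}=\omega_{ps}-c_{ps}-a_{ps},\qquad \hat e=A-e, \tag{6}$$

$$\omega_{ps}=-\sum_{p'>p}\sum_{s'}a_{p's'}+\begin{cases}1,&s=1,\\ -1+2c_{p,s-1}/A,&s\ge2.\end{cases}$$

This has the form $w=w^0-Uv$. From $Uv$ one recovers each $a_{ps}$ as a difference of two entries, and then the $c_{ps}$ successively in $s$. This shows that $U$ is invertible, and that $\|U\|_\infty,\|U^{-1}\|_\infty\le2d$.

Give $a_{ps}$, $c_{ps}$ and $e$ the *ranks* $2p-1$, $2p$ and $2m+1$, and define the norm by

$$\|Uv\|_*^2=\sum_jR^{\operatorname{rk}j}\,v_j^2 .$$

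Below, the letters $a_{ps},c_{ps},e$ also serve as indices.

*Lemma 1:* In each of the first $2(b+1)^m-1$ steps of this process, the pattern is nonempty, and $\frac12\le|w_j|\le3A$ for all $j$.

*Proof:* Order the *readings* $t\in\{0,\dots,b\}^m$ as numbers in base $b+1$, with $t_m$ the most significant digit. For $0\le p\le m$, put

$$O_p(t)=\{e\}\cup\{a_{p',t_{p'}+1},\,c_{p',t_{p'}+1}:\ p'>p,\ t_{p'}<b\}.$$

Each reading has a *plain state*, in which the variables $c_{ps}$ with $s\le t_p$ are declared *on*. Its intended pattern is $O_0(t)$.

Each reading other than the last also has a *prepared state*, which follows the plain one. Its *pivot* is the lowest tier $p$ with $t_p<b$. The variables that are on are $a_{p,t_p+1}$ and the $c_{p's}$ with $p'\ge p$ and $s\le t_{p'}$. Its intended pattern is $O_p(t)\cup\{c_{p,t_p+1}\}$.

There are $2(b+1)^m-1$ states. We show by induction that the process produces their intended patterns in order.

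*A candidate projection.* Fix a state with reading $t$, and let $T$ be the set of variables that are on. Assign an earlier cut to each $i\in T$.

- To $c_{ps}$ assign the cut with pattern $O_p(t)\cup\{c_{ps}\}$. It was produced at the prepared state with reading $(b,\dots,b,s-1,t_{p+1},\dots,t_m)$.
- To $a_{p,t_p+1}$ assign the cut produced at the preceding plain state.

Write the cut assigned to $i$ as $\sum_j\alpha_{ij}v_j\ge\beta_i$. Inspection of (6) gives the following facts.

- $|\beta_i-A|\le d$ and $\alpha_{ii}=1$.
- For $j\in T\setminus\{i\}$, $|\alpha_{ij}|\le4/A$, and $\alpha_{ij}=0$ unless $\operatorname{rk}j\ge\operatorname{rk}i$.
- For $j\notin T$, $0\le\alpha_{ij}\le d$, and $\alpha_{ij}=0$ unless $\operatorname{rk}j>\operatorname{rk}i$.

With multipliers $R^{\operatorname{rk}i}\theta_i$ for these cuts, the stationarity condition is

$$v_j=\sum_{i\in T}R^{\operatorname{rk}i-\operatorname{rk}j}\alpha_{ij}\theta_i .$$

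Hence $|v_j-\theta_j|\le0.01\|\theta\|_\infty$ for $j\in T$, and $|v_j|\le d^2\|\theta\|_\infty/R$ for $j\notin T$. Consequently,

$$\Big|\sum_j\alpha_{ij}v_j-\theta_i\Big|\le0.03\,\|\theta\|_\infty\qquad(i\in T).$$

There is thus a unique $\theta$ that makes all the assigned cuts tight, and it satisfies $|\theta_i-A|\le0.04A$. In particular, the multipliers are positive. Moreover,

$$0.9A\le v_j\le1.1A\ \ (j\in T),\qquad v_j\ge0\ \ (j\notin T),\qquad\sum_{j\notin T}v_j\le0.1. \tag{7}$$

By (6) and (7), the entries of $w$ in the intended pattern are at least $0.7$, and all other entries are at most $-\frac12$. All entries have modulus at most $3A$, and all except $\hat e$ are at most $1.2$. Also,

$$\hat a_{ps}\le1.2-0.9A\qquad\text{whenever } c_{ps}\text{ is on}. \tag{8}$$

*The other cuts.* It remains to check that the candidate satisfies the cut of every earlier state. Let that state have reading $t'$, and let $p$ be the highest tier at which $t'$ and $t$ differ, if there is one.

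Suppose first that $p$ exists, and that the current state is plain or has pivot at most $p$. Then $s=t'_p+1\le t_p$, so $c_{ps}$ is on. The earlier pattern is $O_p(t)\cup\{c_{ps}\}\cup\mathcal J$, where $\mathcal J$ either is empty or consists of $a_{ps}$ and indices of lower tiers. The sum of $w$ over the first part is zero, because that part is an assigned cut. If $\mathcal J$ is nonempty, (8) bounds the sum over $\mathcal J$ by $1.2d-0.9A<0$.

In the remaining case, the current state is prepared, and $t'$ agrees with $t$ at the pivot and above. The earlier pattern then consists of the pattern assigned to the $a$-variable that is on, together with indices of tiers below the pivot. The first part has sum zero, and the other entries are negative.

The candidate therefore satisfies the KKT conditions, so it is the projection. ∎

*Theorem 2:* Let $b,m\ge1$, $n\ge2bm+2$, $\eta\le0.9$ and $\sigma\ge0$. For every $z_0$ there is a strictly convex quadratic $f$, with an interior minimizer and condition number $n^{O(m)}$, such that Algorithm 1 with the Newton model and $f_0=\min f$ begins with a stall of length at least $2(b+1)^m-1$. The coefficients of $f$ are rational, of bit size polynomial in $n$ and $\ell_0$.

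For $b=1$ and $n=2m+2$, the stall has length at least $2^{n/2}-1$.

*Proof:* Suppose first that $n=d+1$. Write $(z_0-x)/h=(u_0,u')\in\mathbb R\times\mathbb R^d$, and put $\tau=4u_0$ and $\zeta=w^0+4A\mathbf 1$. Define

$$f(x)=\frac{h^2}{2}\Big(\|\tau\zeta-8Au'\|_*^2+M(1-\tau)^2\Big).$$

Here $M$ is an integer chosen so that

$$\|w^0\|_*^2\le M/20,\qquad 2d\,\|w^0\|_*\|\zeta\|_*\le\sqrt M/4. \tag{9}$$

The bound on $U^{-1}$ allows $M=d^{O(m)}$. The linear map $(u_0,u')\mapsto(\tau,U^{-1}(\tau\zeta-8Au'))$ and its inverse have norms $d^{O(1)}$. So the condition number is $d^{O(m)}$. The statement about bit size is immediate from the formulas.

The point $z_0$ is the unique best grid point. Indeed, $f(z_0)=h^2M/2$. A grid point with $u_0\ne0$ has $(1-\tau)^2\ge9$, and one with $u_0=0$ and $u'\ne0$ has a positive first term. Hence the incumbent does not change on this grid, and $q=f$.

Substitute $u'=\frac12\mathbf 1+w/(8A)$, so that

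$$2f/h^2=\|w^0-(1-\tau)\zeta-w\|_*^2+M(1-\tau)^2.$$

In particular, $\min f=0$. A datapoint with $u_0=0$, and with $u'$ the indicator of a set $\mathcal I$, contributes to $V(z_0)$ exactly the inequality $\sum_{j\in\mathcal I}w_j\le0$.

Suppose that the evaluations so far have reproduced the cuts of Lemma 1, and let $W$ be the cone they define. Minimize $f$ over $(\tau,w)\in\mathbb R\times W$. Comparison with the point $(1,0)$ gives

$$f\le f(z_0)/20,\qquad|1-\tau|\le\|w^0\|_*/\sqrt M<\tfrac12 .$$

The optimal $w$ is the projection of $w^0-(1-\tau)\zeta$ onto $W$. Projections are nonexpansive, and $\|\cdot\|_\infty\le2d\|\cdot\|_*$. So by (9), this $w$ differs from the projection of $w^0$ by at most $\frac14$ in each entry.

By Lemma 1, the two projections have the same signs, and the minimizer has $u_0\in(0,\frac12)$ and $u'\in(0,1)^d$. It therefore lies in the interior of $B$. It also satisfies the inequalities $u_i\ge-\frac12$ that come from the initial data, so it is the point $x$ of step 1. Condition (2) holds, and $x$ rounds to the indicator of the next pattern. That point is new, because its cut is violated at $x$. This completes the induction.

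If $n>d+1$, add $h^2u_i^2/2$ to $f$ for each extra coordinate. These coordinates stay at zero. ∎

### C. Establishing a polynomial bound on stalls

Convexity of $f$ is not needed in this subsection.

*Assumption 1:* The gradient of $f$ is $L$-Lipschitz on $B$. With $K=L+\sigma$, the incumbent $z$ is interior to $B$, the point $z-g/K$ belongs to $B$, and $\mu I\preceq H\preceq KI$ for some $\mu>0$. We write $\kappa=K/\mu$.

*Lemma 2:* Under Assumption 1, the minimizer $x$ of $q$ over $V(z)$ satisfies

$$\frac{|g|^2}{2K}\le f(z)-q(x)\le\min\Big\{\frac{|g|^2}{2\mu},\ 2K|x-z|^2\Big\},\qquad|g|\le2K|x-z|. \tag{10}$$

*Proof:* By (4) and the Lipschitz bound, $g^T(w-z)+\frac K2|w-z|^2\ge0$ for all $w\in S$. This says that $z-g/K\in V(z)$. Evaluating $q$ at that point gives the lower bound. The remaining inequalities follow from $H\succeq\mu I$ and $f(z)-q(x)\le|g||x-z|$. ∎

Now fix a stall. Rescale lengths by $h$ and values by $h^2$, and translate, so that $z=0$, $q(0)=0$, and the grid is $B\cap\mathbb Z^n$. Let $x_k$ and $y_k$ be the points of the $k$th iteration.

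Every trust region contains the cube $C=[-\frac12,\frac12]^n$. Let $\bar x$ minimize $q$ over $C$, and put

$$\Delta_k=q(\bar x)-q(x_k),\qquad\phi_k=y_k^Tx_k-\tfrac12|y_k|^2 .$$

Thus $\phi_k$ is the amount by which $x_k$ violates the new Voronoi inequality. Since rounding is coordinatewise,

$$\phi_k=\sum_i\varphi(x_{k,i}),\qquad\varphi(s)=\max_{j\in\mathbb Z}\big(js-j^2/2\big)\ge\max\{0,|s|-\tfrac12\}. \tag{11}$$

Call step $k$ *early* if $\phi_k\ge\frac14$, and *late* if $0<\phi_k<\frac14$. If $\phi_k=0$, the next iteration proposes the same point, and the stall ends.

*Lemma 3:* Let $\alpha=1/(16\kappa(n+2)^2)$. Every early or late step satisfies $\Delta_{k+1}\le(1-\alpha)\Delta_k$. There are at most $\alpha^{-1}\log\kappa$ early steps. At a late step, no bound constraint is active, every datapoint whose Voronoi inequality is active lies in $\{0,\pm1\}^n$, and

$$\tfrac\mu2|x_k-\bar x|^2\le\Delta_k\le\tfrac K2n^2|x_k-\bar x|^2. \tag{12}$$

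*Proof:* The trust regions are nested, and $x_{k+1}$ satisfies the new inequality. Hence

$$q(x_{k+1})-q(x_k)\ge\frac\mu2|x_{k+1}-x_k|^2\ge\frac{\mu\phi_k^2}{2|y_k|^2}. \tag{13}$$

Consider an early step. Since $2\phi_k=|x_k|^2-|x_k-y_k|^2\ge|x_k|^2-n/4$, we have $|x_k|^2\le(n+2)\phi_k$. Also $|y_k|\le2|x_k|$. By (10), the right side of (13) is therefore at least

$$\frac{\mu|x_k|^2}{8(n+2)^2}\ge\alpha|q(x_k)|\ge\alpha\Delta_k .$$

The sequence $|q(x_k)|$ is nonincreasing, and by (10) it stays in $[\,|g|^2/2K,\ |g|^2/2\mu\,]$. Each early step multiplies it by at most $1-\alpha$, which bounds the number of such steps.

Consider a late step, and drop the index $k$. By (11), $|x_i|<\frac34$ for all $i$. So no bound is active, and $|y|^2\le n$. If the inequality of a datapoint $w$ is active, then

$$\sum_i\big[\varphi(x_i)-w_ix_i+w_i^2/2\big]=\phi .$$

Each term is nonnegative, and hence at most $\phi<\frac14$. A term with $|w_i|\ge2$ would be at least $\frac12$. Therefore $w_i\ne0$ implies $w_i=\operatorname{sign}x_i$ and $|x_i|\ge\frac12-\phi$.

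Define $\hat x_i=\frac12\operatorname{sign}x_i$ if $|x_i|>\frac12$ or if $w_i\neq0$ for some active $w$. Otherwise put $\hat x_i=x_i$. Then $\hat x\in C$, $\|\hat x-x\|_\infty\le\phi$, and every active inequality is also tight at $\hat x$. Since $\nabla q(x)$ is a linear combination of the active $w$, it is orthogonal to $\hat x-x$. Thus

$$\Delta\le q(\hat x)-q(x)\le Kn\phi^2/2 .$$

By (13), the step gains at least $\Delta/(\kappa n^2)\ge\alpha\Delta$. Finally, $\phi\le y^T(x-\bar x)\le\sqrt n\,|x-\bar x|$, which gives the upper bound in (12). The lower bound holds because $\bar x\in V(z)$. ∎

A linear rate alone does not bound the length of a stall, since $\Delta_k$ may be arbitrarily small and still positive. We show that $\Delta_k$ can visit only $O(n)$ widely separated scales, using a version of Goemans' lemma [14].

*Lemma 4:* Let $D,R\ge1$ be integers, $Q=5DR$, and $\xi\in\mathbb R^D$. There are no vectors $c_1,\dots,c_{2D}\in\mathbb Z^D$ with $\|c_j\|_\infty\le R$ for all $j$ and $0<|c_{j+1}^T\xi|\le|c_j^T\xi|/Q$ for $j<2D$.

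*Proof:* If there were, the $Q^{2D}$ sums $\sum_ja_jc_j$ with $a_j\in\{0,\dots,Q-1\}$ would have distinct inner products with $\xi$. But these sums take at most $(4DQR+1)^D<Q^{2D}$ values. ∎

*Theorem 3:* Under Assumption 1, every stall has length at most

$$\bar N=O\big(\kappa n^3(n\log n+\log\kappa)\big),$$

with an absolute implied constant. The bound does not depend on $g$, the grid level, or the earlier data.

*Proof:* It remains to count the late steps. Put

$$\bar\nu=-\nabla q(\bar x)/K,\qquad\xi=(\bar x,\bar\nu,\tfrac12),\qquad D=2n+1,\qquad R=n^n .$$

We show that, at each late step, $|x_k-\bar x|$ is comparable to an integer combination of the entries of the fixed vector $\xi$.

Choose a maximal linearly independent set of active datapoints as the rows of a matrix $G$. Then $Gx_k=\beta$, where $2\beta$ has integer entries of size at most $n$. Moreover, $\nabla q(x_k)$ lies in the row space of $G$. Since $\det GG^T\ge1$ and $\|G\|\le n$, the singular values of $G$ are at least $1/R$.

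Cramer's rule gives an integer matrix $Z$ whose rows form a basis of $\ker G$ and whose entries have size at most $R$. It contains a nonzero integer multiple of the identity as a submatrix, so its singular values are at least $1$. Either $G$ or $Z$ may be empty.

Let $p=\bar x-x_k$, and define

$$\epsilon=(G\bar x-\beta,\ Z\bar\nu)=(Gp,\ -ZHp/K)\in\mathbb R^n .$$

The second expression gives $\|\epsilon\|_\infty\le R\sqrt n\,|p|$.

For a converse bound, split $p=p_1+p_2$ with $p_2\in\ker G$ and $p_1\perp\ker G$. Let $\pi$ be the orthogonal projection of $\bar\nu$ onto $\ker G$. Then $p_2^THp=-Kp_2^T\pi$, and so

$$\mu|p|^2\le p_1^THp+p_2^THp\le K|p|\,(|p_1|+|\pi|).$$

Here $|p_1|\le R|Gp|$ and $|\pi|\le|Z\bar\nu|$. Hence $|p|\le\Gamma\|\epsilon\|_\infty$, where $\Gamma=2\kappa R\sqrt n$.

Each entry of $\epsilon$ is an integer combination of the entries of $\xi$. Taking a largest entry, we obtain $c_k\in\mathbb Z^D$ with $\|c_k\|_\infty\le R$ and

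$$0<\Gamma^{-1}|x_k-\bar x|\le|c_k^T\xi|\le\Gamma|x_k-\bar x| .$$

For late steps $j<k$, Lemma 3 now gives

$$|c_k^T\xi|\le\Gamma^2n\sqrt\kappa\,e^{-\alpha(k-j)/2}\,|c_j^T\xi| .$$

The factor is at most $1/Q$, with $Q=5DR$, as soon as

$$k-j\ge\tau:=\big\lceil2\alpha^{-1}\log(\Gamma^2n\sqrt\kappa\,Q)\big\rceil=O\big(\kappa n^2(n\log n+\log\kappa)\big).$$

If there were $2D\tau$ late steps, taking every $\tau$th one would contradict Lemma 4. ∎

### D. Establishing the cost of a grid level

*Assumption 2:* The function $f$ is $\mu$-strongly convex on $B$, with $L$-Lipschitz gradient and minimizer $x^*$, and $f>f(z_0)$ on $\partial B$. The models satisfy $\mu I\preceq H\preceq LI$, and change only when the incumbent does. With $K=L+\sigma$ and $\kappa=K/\mu$, we have $f_0\ge f(x^*)$ and $0<\eta<1/\kappa$.

The Newton rule meets the condition on $H$ when $f$ is twice differentiable. For BFGS, the condition must be enforced, for example by truncating eigenvalues.

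*Theorem 4:* Under Assumption 2, and until $z=x^*$, Algorithm 1 with the $\sigma$-rule never explores. On entering a level $\ell>\ell_0$, it has

$$f(z)-f(x^*)\le2\kappa Kn\,4^{-\ell}. \tag{14}$$

The number of evaluations at such a level is at most $(30\kappa^2)^n$. If $\sigma>0$, it is also at most

$$(1+4\kappa nK/\sigma)(\bar N+1)=O\Big(\frac K\sigma\,\kappa^2n^4(n\log n+\log\kappa)\Big).$$

For $\sigma>0$, the first level costs at most $\big(1+2\cdot4^{\ell_0}(f(z_0)-f(x^*))/\sigma\big)(\bar N+1)$ evaluations after step 0.

*Proof:* Any point of the segment from $z$ to $z-g/K$ that lies in $B$ has value at most $f(z)\le f(z_0)$. So the segment cannot meet $\partial B$, and Assumption 1 holds. By (10) and strong convexity,

$$f(z)-q(x)\ge\frac{|g|^2}{2K}\ge\frac{f(z)-f(x^*)}{\kappa},$$

which implies (2).

Suppose that the spacing is reduced from $2h$ to $h$. Then $y\in S$ and $x\in V(z)$, so $|x-z|\le|x-y|\le\sqrt n\,h$. By (10), $|g|\le2K\sqrt n\,h$. Strong convexity now gives (14).

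All incumbents at this level are therefore within $2\kappa\sqrt n\,h$ of $x^*$. Their model steps satisfy $|x-z|\le2|g|/\mu\le4\kappa^2\sqrt n\,h$. So the disjoint cubes of side $h$ centered at the evaluated points lie in the ball of radius $7\kappa^2\sqrt n\,h$ about $x^*$. The volume of this ball is at most $(7\sqrt{2\pi e}\,\kappa^2h)^n\le(30\kappa^2h)^n$.

If $\sigma>0$, each change of incumbent lowers $f$ by at least $\sigma h^2/2$. By (14), there are at most $4\kappa nK/\sigma$ changes at this level. Each incumbent accounts for one stall and at most one further evaluation. The first level is treated in the same way, using the initial gap in place of (14). ∎

## V. Results

We now compare the upper and lower bounds. Let $N(n,\kappa)$ be the greatest length of a stall of the original scheme, with the Newton model and under Assumption 1, on a strictly convex quadratic of condition number at most $\kappa$.

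*Corollary 1:* There are absolute constants $c_0,C_0>0$ such that, for $n\ge C_0$ and $n^{C_0}\le\kappa\le e^{\sqrt n}$,

$$\kappa^{c_0}\le N(n,\kappa)\le\kappa^2 .$$

Consequently, for any sequence $\kappa_n\ge1$, $N(n,\kappa_n)$ is bounded by a polynomial in $n$ if and only if $\kappa_n$ is.

*Proof:* The upper bound follows from Theorem 3.

The quadratics of Theorem 2 satisfy Assumption 1. Indeed, their gradient at $z_0$ has norm $4Mh$, and $L\ge16M$, so the gradient step has length at most $h/4$. Let $n^{C_1m}$ bound their condition number, and choose

$$m=\Big\lfloor\frac{\log\kappa}{C_1\log n}\Big\rfloor,\qquad b=\Big\lfloor\frac{n-2}{2m}\Big\rfloor .$$

For $C_0$ large enough, $m\ge1$ and $b+1\ge\sqrt n$. The stall then has length at least $n^{m/2}\ge\kappa^{1/(4C_1)}$. The last assertion follows from this bound, Theorem 3, and the monotonicity of $N$ in $\kappa$. ∎

The examples of Theorem 1 satisfy Assumption 2 when $z_0$ is farther than $\sqrt n\,h_0$ from $\partial B$ and $\eta<(1-\delta)/(1+\delta)$. For fixed $\delta$, the worst-case average cost per level of the original scheme on that class is therefore $2^{\Theta(n)}$, however many levels are used.

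Table I summarizes the bounds. Neither the $\sigma$-rule nor moderate conditioning gives a polynomial cost alone, and together they do.

**TABLE I:** Worst-case evaluations per grid level. The upper bounds require Assumption 2 and $\ell>\ell_0$. The lower bounds in the last column are for the Newton model at level $\ell_0$.

| Incumbent rule | $\kappa$ bounded | $\kappa=n^{O(n)}$ |
|---|---|---|
| Original ($\sigma=0$) | $2^{\Theta(n)}$ (Theorems 1, 4) | at least $2^{\lfloor n/2\rfloor}-1$ (Theorem 2) |
| $\sigma$-rule, $\sigma$ comparable to $L$ | $O(n^5\log n)$ (Theorem 4) | at least $2^{\lfloor n/2\rfloor}-1$ (Theorem 2) |

## VI. Conclusions

This paper has bounded the number of evaluations spent by local refinement in a Voronoi trust region on a Cartesian grid. There are three findings.

- Accepting every improvement allows the scheme to enumerate the vertices of a grid cell repeatedly, even on nearly isotropic functions and with the BFGS model.
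- Rounding and Voronoi cuts can together simulate a counter. An exact quadratic model therefore does not prevent exponentially long stalls.
- When the gradient step is feasible, stalls are polynomial in the dimension and the condition number. Under Assumption 2, a sufficient-decrease rule extends this bound to whole grid levels.

These are worst-case statements, and they do not conflict with the experiments in [1]. The best exponents of $n$ and $\kappa$ in Theorem 3 remain open. So does the case in which the bounds obstruct the gradient step, where Lemma 2 is not available.
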